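\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bC}{\mathbb C}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\textsc{Individual non-Hermitian Toeplitz eigenvalues in polylogarithmic time, for banded and FDE generating functions with rational data}}
\author{Claude}
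\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a$ be a fixed complex-valued generating function with Gaussian rational coefficients. It may be any Laurent polynomial, or a continuous sum of Laurent polynomials multiplied by rational powers of $1-t$ and $1-t^{-1}$. In the second case we assume that $|a(t)-a(1)|$ is comparable to a power of $|t-1|$ on the unit circle. The class contains the one-sided and two-sided Gr\"unwald approximations of fractional diffusion equations of rational order in $(1,2)$. We prove that, for a suitable numbering of the spectrum of the Toeplitz matrix $T_n(a)$, a deterministic matrix-less algorithm computes the $j$th eigenvalue with error at most $2^{-p}$ in a number of bit operations polynomial in $p$ and $\log n$. The polynomial depends on $a$.

The error is a forward error, although the eigenvalues can be exponentially ill-conditioned. The matrix need not be Hessenberg, and the range of $a$ may have loops and cusps. The proof rests on a two-sided estimate for the characteristic polynomial which remains valid arbitrarily close to the spectrum.
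\medskip\\
\noindent\textbf{MSC Classes}: Primary 15B05, 65F15, 47B35. Secondary 15A18, 68Q25.
\end{abstract}

\section{Introduction}

Write $\bT$ for the unit circle and $a_k$ for the Fourier coefficients of a continuous function $a\colon\bT\to\bC$. These coefficients fill the Toeplitz matrix $T_n(a)\equiv(a_{j-k})_{j,k=0}^{n-1}$, whose determinant is denoted by $D_n(a)$. We consider the generating functions
\begin{equation}\label{eq:class}
a(t)=f_0(t)+\sum_{k}(1-t)^{\alpha_k}(1-t^{-1})^{\beta_k}f_k(t),
\end{equation}
where the sum is finite or empty, the powers are principal, and the following properties hold:
\begin{enumerate}[(i)]
\item All the $f_k$ are Laurent polynomials with coefficients in $\bQ(\ii)$.
\item The exponents $\alpha_k,\beta_k$ are rational and $\alpha_k+\beta_k>0$.
\item Either $a$ is a Laurent polynomial, or $|a(t)-a(1)|\asymp|t-1|^\gamma$ on $\bT$ for some $\gamma>0$.
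\end{enumerate}
Here $\asymp$ means that the ratio lies between two positive constants.

Properties (i) and (ii) make $a$ continuous and give it a finite description. Property (iii) is empty for banded matrices. It also holds for the Fisher--Hartwig functions $(1-t)^\alpha(1-t^{-1})^\beta f(t)$ with $f\ne0$ on $\bT$. In particular, we cover the Hessenberg functions $t^{-1}(1-t)^\alpha f(t)$ of Bogoya, Grudsky, and Serra-Capizzano \cite{BGS} when $\alpha$ is rational and $f$ is a polynomial over $\bQ(\ii)$. We do not need their assumptions that $\alpha<1$, that $f$ has no zeros inside the disk, and that $a(\bT)$ is a Jordan curve. The shifted Gr\"unwald approximation of a two-sided fractional diffusion equation (FDE) leads to
\[
a(t)=d_+t^{-1}(1-t)^\alpha+d_-t(1-t^{-1})^\alpha,\qquad d_\pm\ge0,\quad d_++d_->0.
\]
For $0\le\theta\le2\pi$ we have $a(\e^{\ii\theta})=-(2\sin\frac\theta2)^\alpha(d_+\e^{\ii\vartheta}+d_-\e^{-\ii\vartheta})$ with $\vartheta=(\frac\alpha2-1)(\theta-\pi)$. Hence (iii) holds if $1<\alpha<2$, and for every $\alpha>0$ if $d_+\ne d_-$.

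The limiting spectrum of non-Hermitian Toeplitz matrices was found by Schmidt, Spitzer, and Hirschman in the banded case \cite{SS,Hi}, and Widom \cite{W90} treated classes of nonsmooth generating functions. Individual eigenvalues have been described under additional structure. We mention the Fisher--Hartwig analysis of Dai, Geary, and Kadanoff \cite{DGK}, the inner and extreme eigenvalues of Hessenberg matrices \cite{BBG,BGM,BGS}, families of tetradiagonal matrices \cite{BGG,GHMV}, and a class of banded matrices with real limiting spectrum \cite{dBH}.

Matrix-less algorithms \cite{EGS} aim at obtaining one eigenvalue at a cost which hardly depends on $n$. They extrapolate an asymptotic expansion from small matrices. In \cite{BGS} this expansion is established for the inner eigenvalues and conjectured for the extreme ones, while in \cite{EV} it is a working hypothesis. Neither algorithm comes with a guarantee of a prescribed accuracy. Structured solvers need at least linear time in the Hermitian case \cite{VXCB} and in the non-Hermitian case \cite{YXCCB}. Moreover, a small backward error may say little in the latter case, because the eigenvalues can be exponentially sensitive \cite{RT}. Closest to our aim are Trench's characteristic equation for band matrices \cite{Tr}, whose size is independent of $n$, and the algorithm of Louis and Vempala \cite{LV}, which approximates the largest zero of a real-rooted polynomial from logarithmically many values. They leave open how to reach every zero in the complex plane and how much cancellation occurs on the way.

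We prove that, under (i)--(iii), every eigenvalue of $T_n(a)$ can be computed to $p$ bits in time polynomial in $p$ and $\log n$, that is, in the length of the question and of the answer. To our knowledge this is new even for general non-Hermitian banded matrices. It is a complexity theorem: the degree of the polynomial depends on $a$, and we do not make the constants explicit.

Section~\ref{sc:main} contains the main results and the common tools. Sections~\ref{sc:inner} and~\ref{sc:extreme} bound the characteristic polynomial from below near the inner and the extreme eigenvalues. Section~\ref{sc:alg} gives the algorithm, and Section~\ref{sc:end} lists open questions.

\section{Main results and preliminaries}\label{sc:main}

We write $B(z,r)$ for an open disk and $cB$ for the disk concentric with $B$ and $c$ times as wide. Our main result reads as follows.

\begin{theorem}\label{th:alg}
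Let $a$ satisfy \textup{(i)--(iii)}. There are a constant $C$, numberings $\la_{1,n},\ldots,\la_{n,n}$ of the eigenvalues of the matrices $T_n(a)$, with algebraic multiplicities, and a deterministic algorithm which performs each of the following tasks in at most $C(p+\log n)^C$ bit operations.
\begin{enumerate}[\upshape(a)]
\item Given positive integers $n$, $j\le n$, and $p$, return $\la_{j,n}$ with absolute error at most $2^{-p}$.
\item Given $n$ and a disk $B$ with rational center and radius of bit length at most $p$, return at most $C$ intervals of indices. Their union contains every $j$ with $\la_{j,n}\in B$, and only indices $j$ with $\la_{j,n}\in2B$.
\end{enumerate}
\end{theorem}

The numbering does not depend on $p$. It comes from a subdivision of the plane, and part (b) finds the indices belonging to a region of interest, for instance those of the extreme eigenvalues. Part (a) gives the whole spectrum in $Cn(p+\log n)^C$ bit operations.

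To state the estimate behind the theorem, we need some notation. The function $a$ is analytic in $\bC\setminus[0,\infty)$ and continues analytically across $(0,1)$ and $(1,\infty)$ from either side. Put $J(x)\equiv a(x+\ii0)-a(x-\ii0)$. We call $(0,1]$, or $[1,\infty)$, a \emph{cut} if $J$ does not vanish identically on it. If there is no cut, $a$ is a Laurent polynomial. Otherwise we call $a$ \emph{singular} and subtract a constant so that $a(1)=0$. Then $a(\e^s)$ is a convergent Puiseux series in the upper and in the lower half of a disk about $s=0$. By (iii), both series have leading exponent $\gamma$. Thus on a cut
\begin{equation}\label{eq:jump}
J(\e^s)\sim J_0|s|^\tau\quad(s\to0),\qquad J_0\ne0,\quad\tau\ge\gamma.
\end{equation}

A radius $\rho$ is \emph{admissible} if $\rho=1$ or the circle $\rho\bT$ meets no cut. For such $\rho$ put $a_\rho(t)\equiv a(\rho t)$. Then $T_n(a_\rho)=\diag(\rho^j)T_n(a)\diag(\rho^{-j})$. Following \cite{SS,Hi}, define
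\[
G_\rho(\la)\equiv\frac1{2\pi}\int_0^{2\pi}\log|a(\rho\e^{\ii\theta})-\la|\,d\theta,\qquad G(\la)\equiv\min_{\rho\ \mathrm{admissible}}G_\rho(\la),
\]
and call the minimizing radii \emph{optimal}. By Jensen's formula, $G_\rho(\la)$ is convex and piecewise linear in $\log\rho$. Its slope is the winding number of $a_\rho-\la$, and it jumps by the number of zeros on $\rho\bT$.

If small radii are admissible and $a$ has no pole at $0$, all the matrices $T_n(a)$ are triangular, and similarly at $\infty$. We exclude this trivial case until the end of Section~\ref{sc:alg}. Then the slope is negative for small admissible $\rho$ and positive for large admissible $\rho$. So for $\la$ in a bounded set all optimal radii lie in a compact interval $I\ni1$ of admissible radii. One of them is $1$ or the modulus of a zero of $a-\la$.

From now on $\ell\equiv\log n$, the number $n$ is sufficiently large, and $\la$ ranges over a fixed bounded set. The positive constants $c,C$ may change from line to line and never depend on $n$. Let $\delta_n(\la)$ be the distance from $\la$ to the spectrum of $T_n(a)$.

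\begin{theorem}\label{th:est}
Let $a$ satisfy \textup{(i)--(iii)}, with $T_n(a)$ not triangular for large $n$. For every bounded set of points $\la$ there is $C$ such that, for all large $n$,
\begin{equation}\label{eq:est}
-\ell^C\log\Big(2+\frac1{\delta_n(\la)}\Big)\le\log|D_n(a-\la)|-nG(\la)\le C\ell^3.
\end{equation}
Moreover, if $\rho$ is optimal for $\la$ and $\delta_n(\la)>0$, then
\begin{equation}\label{eq:res}
\log\|T_n(a_\rho-\la)^{-1}\|\le\ell^C\log\Big(2+\frac1{\delta_n(\la)}\Big).
\end{equation}
\end{theorem}

Thus a diagonal similarity depending on $\la$ removes the exponential ill-conditioning, even between neighboring eigenvalues. We begin the proof with a standard consequence of Jensen's formula and Harnack's inequality, obtained by dividing out the zeros with a finite Blaschke product.

\begin{lemma}\label{lm:min}
Let $0<\vartheta<1$ and $L\ge1$. Suppose that $f$ is analytic in a disk $B$ of radius $r$, that $|f|\le\e^L$ in $B$, and that $|f|\ge\e^{-L}$ somewhere in $\vartheta B$. Then $f$ has at most $C_\vartheta L$ zeros in $\vartheta B$, and
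\[
\log|f(z)|\ge-C_\vartheta L\log\big(2+r/\dist(z,f^{-1}(0))\big),\qquad z\in\vartheta B.
\]
In particular, if $r\le1$, $L\le n$, and $A$ is fixed, then $\log|f|\ge-CL\ell$ in $\vartheta B$ outside a set of area $n^{-A}$.
\end{lemma}

The function $a$ is semialgebraic over $\bQ$. We use the following facts from \cite{BCR}: quantifier elimination; the uniform bound for the number of connected components in a semialgebraic family; and the fact that a planar semialgebraic set without interior lies in an algebraic curve. Let $\cA\in\bQ(\ii)[t,\la]$ be irreducible with $\cA(t,a(t))=0$, and let $d$ be its degree in $t$.

\begin{lemma}\label{lm:G}
\begin{enumerate}[\upshape(a)]
\item For $\rho\in I$, the set $\{\theta\colon|a_\rho(\e^{\ii\theta})-\la|<\eps\}$ has measure at most $C\eps^{1/d}$. The function $G_\rho(\la)$ is jointly continuous, and $G$ is H\"older continuous.
\item If $a_\rho-\la$ has no zero on $\bT$, its continuous argument has oscillation at most $C$.
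\item There is a real algebraic curve $\Gamma\supset a(\bT)$, defined over $\bQ$, such that every $\la\notin\Gamma$ has an optimal circle without zeros of $a-\la$. The function $G$ is harmonic outside $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\cA(t,\la)|\le C|a(t)-\la|$ for $|t|\in I$. Since $a$ is not constant, $\cA(\cdot,\la)$ is never the zero polynomial, so its norm is bounded below. The bound for the measure follows from the same bound for polynomials of degree $d$. Consequently, replacing $|a_\rho-\la|$ by $\max(|a_\rho-\la|,\eps)$ changes $G_\rho$ by $O(\eps^{1/d})$. The modified function is continuous, and $\eps^{-1}$-Lipschitz in $\la$.

(b) The points of $\bT$ where $a_\rho-\la$ is real form a bounded number of components.

(c) If only $\rho=1$ is admissible, any curve over $\bQ$ containing $a(\bT)$ will do. Otherwise let $\Omega$ be the interior of the union of the admissible circles, and let $m$ be the number of rotations leaving $a|_\Omega$ invariant. Let $E$ be the semialgebraic set of those $\la$ for which some circle $\rho\bT\subset\Omega$ carries more than $m$ zeros of $a-\la$, with multiplicities.

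If $E$ had interior, then $m+1$ distinct analytic branches of $a^{-1}$ would have equal moduli on a disk. Their ratios would be constant and would give $m+1$ invariant rotations. Hence $E\cup a(\bT)$ lies in an algebraic curve $\Gamma$. For $\la\notin\Gamma$, the slopes of $G_\rho$ are multiples of $m$ and jump by exactly $m$. So either the slope vanishes on an interval, or the minimum is attained at the endpoint $\rho=1$.

In all cases we have an optimal circle without zeros. Its winding number is locally constant in $\la$, so it stays optimal nearby. There $G=G_\rho$ is harmonic.
\end{proof}

The next approximation uses exponentially clustered poles, as in \cite{Ne,GT}.

\begin{lemma}\label{lm:rat}
For $\rho\in I$ and $P\ge1$ there is a function
\[
b(t)=c_0+\sum_{i=1}^{m}\frac{c_i}{1-y_it^{\epsilon_i}},\qquad m\le CP^2,\quad|c_i|\le C,\quad|y_i|<1,\quad\epsilon_i=\pm1,
\]
with $|a_\rho-b|\le2^{-P}$ on $\bT$. For rational $\rho$, such data in $\bQ(\ii)$ can be computed in time polynomial in $P$ and the bit length of $\rho$.
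\end{lemma}

\begin{proof}
Apply Cauchy's formula in a fixed annulus which contains $\{|t|\in I\}$ in its interior and is slit along $(0,\infty)$. It expresses $a(t)$ through integrals over two circles and integrals of $J(x)/(x-t)$ over the cuts. If $x$ lies on a cut and $|t|\in I$, then $|x-t|\ge|x-1|$. By \eqref{eq:jump}, we may therefore omit the part $|x-1|\le2^{-CP}$.

Divide the rest of the cuts into $O(P)$ intervals with lengths comparable to their distances from $1$, and divide the circles into $O(1)$ arcs. On each piece the integrand is analytic in a neighborhood of proportional size, where its modulus times the length of the piece is bounded. Gaussian quadrature with $O(P)$ nodes per piece gives the required accuracy. It produces a sum of simple fractions whose residues have bounded total modulus. Substituting $\rho t$ for $t$ gives the stated form. The poles stay $2^{-CP}$ away from $\bT$, so the data can be rounded to $O(P)$ bits.
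\end{proof}

\begin{lemma}\label{lm:comp}
Let $\rho\in I$, let $0<\eps\le n^{-d}$, and let $s_1,\ldots,s_n$ be the singular values of $T_n(a_\rho-\la)$. Then
\[
\sum_{j=1}^n\log\max(s_j,\eps)=nG_\rho(\la)+O\big(\log^3(1/\eps)\big).
\]
\end{lemma}

\begin{proof}
Denote the left side, as a function of the matrix, by $\Phi$. It is $n/\eps$-Lipschitz. Take $b$ from Lemma~\ref{lm:rat} with $2^{-P}=\eps^2$. Let $Z=T_n(t)$, and let $Z_\theta$ be the unitary matrix obtained by putting $\e^{\ii\theta}$ in the upper right corner of $Z$. We have
\begin{equation}\label{eq:Tb}
T_n(b)=c_0+\sum_{i}c_i(1-y_iZ_i)^{-1},\qquad Z_i\in\{Z,Z^*\}.
\end{equation}
Hence $T_n(b)-b(Z_\theta)$ has rank $O(P^2)$. Interlacing of singular values and the Lipschitz bound give $\Phi(T_n(a_\rho-\la))=\Phi(a_\rho(Z_\theta)-\la)+O(P^3)$. The average of the last $\Phi$ over $\theta$ is $n$ times the mean of $\log\max(|a_\rho-\la|,\eps)$. By Lemma~\ref{lm:G}(a) this is $nG_\rho(\la)+O(1)$.
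\end{proof}

Taking $\eps=n^{-d}$ and $\rho$ optimal, we obtain the upper bound in \eqref{eq:est}. Keeping the smallest singular value apart, we also obtain
\begin{equation}\label{eq:detres}
\log\|T_n(a_\rho-\la)^{-1}\|\le nG(\la)-\log|D_n(a-\la)|+C\ell^3.
\end{equation}
So only the lower bound in \eqref{eq:est} remains to be proved. It spreads from single points in the following way.

\begin{corollary}\label{co:spread}
Suppose that $nG$ differs from a harmonic function by at most $\ell^C$ in a disk $2B$, and that $\log|D_n(a-\la)|\ge nG(\la)-\ell^C$ at one point of $B$. Then, with a larger $C$, the lower bound in \eqref{eq:est} holds in $B$, and $B$ contains at most $\ell^C$ eigenvalues.
\end{corollary}

\begin{proof}
Write the harmonic function as $\re h$ and apply Lemma~\ref{lm:min} to $D_n(a-\la)\e^{-h(\la)}$.
\end{proof}

The next result supplies such points. It reduces a nonzero winding number to a small matrix of Fourier coefficients. This device is classical, see \cite{W90,BW}; here we need it uniformly as $\la$ approaches the spectrum. Put
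\[
w\equiv\ell^3/n,\qquad\text{and, for singular }a,\qquad\nu\equiv\min(\gamma,\tfrac12),\quad R_n\equiv\ell^{2/\nu}w.
\]

\begin{proposition}\label{pr:gap}
Fix $A$. Let $\rho$ be optimal for $\la$, and let $|a-\la|\ge n^{-A}$ in the annulus $|\log|t/\rho||\le w$, including both sides of the cuts. Suppose that either this annulus meets no cut, or $\rho=1$ and $|\la|\ge R_n^\gamma$. Then $\log|D_n(a-\la)|\ge nG(\la)-\ell^7$ for $n\ge n_0(A)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:comp} it suffices to show that $\|T_n(a_\rho-\la)^{-1}\|\le\e^{C\ell^2}$. Let $-\kappa$ be the winding number of $a_\rho-\la$. It is bounded by Lemma~\ref{lm:G}(b). Transposing if necessary, we assume $\kappa\ge0$. Since $\rho$ is optimal, $\kappa>0$ can occur only when $\rho=1$ and $[1,\infty)$ is a cut.

Put $\psi=t^\kappa(a_\rho-\la)$. The function $\log\psi$ is $O(\ell)$ on $\bT$ and has H\"older norm at most $n^C$ for a fixed exponent. So its Cauchy projections are $O(\ell^2)$. Thus $\psi=\psi_-\psi_+$, where $\psi_+^{\pm1}$ and $\psi_-^{\pm1}$ are analytic and bounded by $\e^{C\ell^2}$ inside and outside $\bT$, respectively. Normalize by $\psi_-(1)=\psi_+(1)$ and put $b=\psi_-/\psi_+=\psi_-^2/\psi$.

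\emph{Fourier coefficients of $b$.} For fixed $j$ and $k\ge n/2$, move the contour defining $((1-t)^jb)_k$ to $|t|=\e^w$. The circle contributes $O(\e^{C\ell^2-kw})$, which is smaller than any fixed power of $1/k$. If the annulus does not meet an outer cut, there is no other contribution.

Otherwise $\rho=1$ and $|\la|\ge R_n^\gamma$. The function $g=\log(\psi/\psi(1))$ then satisfies $|g(\e^{\ii\theta})|\le C\ell(|\theta|/R_n)^\nu$. Indeed, $g=\ii\kappa\theta+\log(1-a/\la)$ for $|\theta|\le cR_n$, and $g=O(\ell)$ everywhere. The Cauchy integral gives, for $0<s\le w$,
\[
\Big|\log\frac{\psi_-(\e^s)}{\psi_-(1)}\Big|\le C\int_{-\pi}^{\pi}\frac{s\,|g(\e^{\ii\theta})|\,d\theta}{|\theta|(s+|\theta|)}\le C\ell\Big(\frac w{R_n}\Big)^\nu=\frac C\ell.
\]
Also $a(\e^s\pm\ii0)=o(|\la|)$. Hence the jump of $b$ at $\e^s$ is $(1+o(1))J(\e^s)/\la$. By \eqref{eq:jump}, uniformly for $k\ge n/2$,
\begin{equation}\label{eq:coef}
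((1-t)^jb)_k=\frac{(-1)^jJ_0\,\mu_j}{2\pi\ii\,\la}\,k^{-1-\tau-j}(1+o(1)),\qquad\mu_j\equiv\int_0^\infty s^{\tau+j}\e^{-s}ds.
\end{equation}
Here $\eta\equiv n^{-\tau}/|\la|\le(nR_n)^{-\gamma}=o(1)$. So in either case $\sum_{k\ge n/2}|b_k|=o(1)$. The same computation inside the circle, with $1/b=\psi_+^2/\psi$, gives $\sum_{k\ge n/2}|(1/b)_{-k}|=o(1)$. Let $P_{<k}$ and $P_{\ge k}$ be the Fourier projections in $L^2(\bT)$. We have shown that
\[
\cH\equiv P_{\ge n}\,b\,P_{<\kappa}\qquad\text{and}\qquad\cH'\equiv P_{<0}\,b^{-1}P_{\ge n}
\]
have norms $o(1)$.

\emph{The linear system.} Identify vectors with polynomials of degree less than $n$, and let $T_n(a_\rho-\la)x=y$. Then $(a_\rho-\la)x=y+u+v$ with $u=P_{<0}u$ and $v=P_{\ge n}v$. The function $U=t^\kappa u/\psi_-$ has only frequencies below $\kappa$, and $V=t^\kappa v/\psi_+$ has only frequencies at least $n+\kappa$. We have
\[
\psi_+x=t^\kappa y/\psi_-+U+V/b,\qquad\psi_-x=t^\kappa y/\psi_++bU+V.
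\]
Apply $P_{<0}$ to the first identity and $P_{\ge n}$ to the second. Write $\approx$ for equality up to an error of norm $\e^{C\ell^2}\|y\|$, and put $U_0=P_{\ge0}U$. We get $U\approx U_0-\cH'V$ and $V\approx-\cH U$, so that
\[
U\approx(1-\cH'\cH)^{-1}U_0,\qquad V\approx-\cH(1-\cH'\cH)^{-1}U_0.
\]
It remains to prove $U_0\approx0$, for then $x\approx0$. This is trivial if $\kappa=0$.

Let $\kappa>0$. The polynomials $(1-t)^j$, $0\le j<\kappa$, form a basis of the space containing $U_0$. The functionals $L_i(f)=((1-t)^if)_{n+i}$, $0\le i<\kappa$, vanish on $V$. By \eqref{eq:coef},
\[
\|\cH(1-t)^j\|\le C\eta n^{-1/2-j},\qquad\|L_i\cH\|\le C\eta n^{-1/2-i}.
\]
Therefore
\begin{align*}
L_i\cH(1-\cH'\cH)^{-1}(1-t)^j&=((1-t)^{i+j}b)_{n+i}+o(\eta^2n^{-1-i-j})\\
&=\frac{J_0\,n^{-1-\tau}}{2\pi\ii\,\la}\,(-n)^{-i-j}\,(\mu_{i+j}+o(1)).
\end{align*}
The moment matrix $(\mu_{i+j})$ is positive definite. So the $\kappa\times\kappa$ matrix on the left has an inverse of norm at most $n^C$, and $U_0\approx0$.
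\end{proof}

By Lemma~\ref{lm:G}(c), the proposition applies to each fixed $\la\notin\Gamma$ once $n$ is large.

\section{Inner eigenvalues}\label{sc:inner}

We call a point $\la_*$ \emph{inner} unless $a$ is singular, $\la_*=0$, and $1$ is its only optimal radius.

\begin{proposition}\label{pr:inner}
The lower bound in \eqref{eq:est} holds in a neighborhood of every inner point.
\end{proposition}

Near an inner point the determinant is a finite sum of exponentials. Many of them may have nearly equal moduli, and their phases may be tangent to high order. The following lemma limits the cancellation without classifying these configurations.

\begin{lemma}\label{lm:exp}
In a disk $\Delta$ about $0$, let $F_n=\sum_{k=1}^mc_{k,n}\e^{n\phi_k}$, where $\phi_k$ and $c_{k,n}$ are analytic and $\log|c_{k,n}|\le\ell^C$. Let $H$ be continuous, with $\re\phi_k(0)=H(0)$ for all $k$. Suppose that
\begin{enumerate}[\upshape(a)]
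\item $\log|F_n|\le nH+\ell^C$ in $\Delta$;
\item for each $\zeta$ in a dense set, $\log|F_n(\zeta)|\ge nH(\zeta)-\ell^C$ when $n\ge n_0(\zeta)$.
\end{enumerate}
Then there are $C'$ and a smaller disk about $0$ in which, for every $A$ and all large $n$, we have $\log|F_n|\ge nH-\ell^{C'}$ outside a set of area $n^{-A}$.
\end{lemma}

\begin{proof}
\emph{Reduction.} Merge the terms whose phases differ by a constant, which is necessarily imaginary. On a dense open set exactly one $\re\phi_k$ is then maximal. By (b), $H\le\max_k\re\phi_k$.

Suppose that equality fails somewhere. Then on some disk one $\re\phi_k$ exceeds $H$ and all the others by a fixed amount, and (a) gives $|c_{k,n}|\le\e^{-cn}$ there. By the two-constants theorem the same holds in $\frac12\Delta$ with a smaller $c$. As $\re\phi_k(0)=H(0)$, this term is $O(\e^{nH-cn})$ near $0$. We delete it and shrink $\Delta$, which affects neither the hypotheses nor the conclusion. After finitely many steps $H=\max_k\re\phi_k$ in $\Delta$.

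Put $N_{k,n}=-\log\sup_{\Delta/2}|c_{k,n}|$. By (b),
\begin{equation}\label{eq:dom}
N_{k,n}\le\ell^C\quad\text{if }\re\phi_k\text{ is the strict maximum somewhere in }\tfrac12\Delta.
\end{equation}

\emph{Induction.} For a nonempty set $S$ of indices, let $F_S$ be the partial sum and put $H_S=\max_{k\in S}\re\phi_k$. Fix $\beta\ge C$ and suppose that $N_{k,n}\le\ell^\beta$ for $k\in S$. We claim that, for every compact $K\subset\Delta$, every $A$, and large $n$,
\begin{equation}\label{eq:claim}
\log|F_S|\ge nH_S-\ell^{\beta+2|S|}\quad\text{on }K\text{ outside a set of area }n^{-A}.
\end{equation}
For $|S|=1$ this is Lemma~\ref{lm:min}. Let $|S|>1$ and assume the claim for all proper subsets, on a compact neighborhood of $K$ and outside a common set $E$ of area $n^{-A-3}$. Put
\[
L=\ell^{\beta+2|S|-2},\qquad M=3mL,\qquad\omega=n\max_{k,l\in S}|\re(\phi_k-\phi_l)|.
\]
At a point where $\omega\ge M$, the ordered numbers $n\re\phi_k$, $k\in S$, have a gap of length at least $3L$. The indices above the gap form a proper subset of $S$, and the other terms add up to at most $m\e^{nH_S-2L}$. Hence
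\begin{equation}\label{eq:spread}
|F_S|\ge\tfrac12\e^{nH_S-L}\quad\text{on }\{\omega\ge M\}\setminus E.
\end{equation}

Now let $\zeta_0\in K$ and $\omega(\zeta_0)<M$. Each difference $\chi=\phi_k-\phi_l$, $k\ne l$, is nonconstant, so $\sum_{j=1}^q|\chi^{(j)}|\ge c$ on $K$ for some $q$. Taylor's formula and the Cauchy estimates give, uniformly for small $r$,
\[
\sup_{B(\zeta_0,r)}|\re\chi|\asymp|\re\chi(\zeta_0)|+\sum_{j=1}^q|\chi^{(j)}(\zeta_0)|r^j.
\]
Thus there is $r=o(1)$ with $\sup_{B(\zeta_0,r)}\omega=2M$, and $\omega\le CM$ in $B(\zeta_0,4r)$. Since $\omega$ is $Cn$-Lipschitz, we have $r\ge1/n$, and $B(\zeta_0,2r)$ contains a disk of radius $1/n$ on which $\omega\ge M$. This disk is not contained in $E$.

Take any $k\in S$. The function $F_S\e^{-n\phi_k}$ is bounded by $\e^{CM}$ in $B(\zeta_0,4r)$. By \eqref{eq:spread}, its modulus is at least $\e^{-M}$ somewhere in $B(\zeta_0,2r)$. Lemma~\ref{lm:min} gives $\log|F_S|\ge nH_S-CM\ell$ in $B(\zeta_0,2r)$ outside a set of area $n^{-A-3}$. As $O(n^2)$ such disks cover $K\cap\{\omega<M\}$, the claim follows.

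\emph{Small coefficients.} Put $\beta_i=C+(2m+1)i$. For each $n$, one of the $m+1$ intervals $(\ell^{\beta_i},\ell^{\beta_{i+1}}]$, $0\le i\le m$, contains none of the numbers $N_{k,n}$. Apply \eqref{eq:claim} with this $\beta_i$ and with $S=\{k\colon N_{k,n}\le\ell^{\beta_i}\}$. By \eqref{eq:dom}, $H_S=H$ in $\frac12\Delta$. The omitted terms are at most $\exp(nH-\ell^{\beta_i+2m+1})$ there, so they are negligible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:inner}]
We derive a variant of Widom's determinant formula \cite{W58}. Choose an optimal radius $\rho$ for $\la_*$, different from $1$ if $a$ is singular and $\la_*=0$. Then $a_\rho$ is analytic at the zeros of $a_\rho-\la_*$ on $\bT$. Surround these zeros by small disks. After a substitution $\la=\la_*+\zeta^q$, the zeros $z_i$ of $a_\rho-\la$ in the disks are analytic in $\zeta$, and they are distinct for small $\zeta\ne0$. Write
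\[
a_\rho(t)-\la=t^{-\kappa}\,\Pi(t)\,\psi(t),\qquad\Pi(t)=\prod_{i=1}^m(t-z_i),
\]
where $\psi$ has winding number zero. We may include in $\Pi$ further fixed, distinct, nonzero points outside $\bT$ and the disks. Such a point increases $m$ by one, and it also increases $\kappa$ by one if it lies inside $\bT$. So we can arrange that $0\le\kappa\le m$.

The function $\psi$ has no zeros on $\bT$ or in the disks. It depends analytically on $\la$ in the algebra defined by $\sum|\psi_k|+\sum|k||\psi_k|^2<\infty$, since $a_k=O(|k|^{-1-\gamma})$ for singular $a$. Put $N=n+m$ and $g=(\log\psi)_0$. For a function in this algebra without zeros and with winding number zero, the Gohberg--Feldman theorem and the strong Szeg\H o theorem \cite[Chapters 2 and 5]{BS} give
\begin{equation}\label{eq:szego}
\|T_N(\psi)^{-1}\|\le C,\qquad|D_N(\psi)\e^{-Ng}|\le C
\end{equation}
for large $N$. Both bounds are uniform near $\la_*$. For the first this follows by perturbation. For the second, $T_N(\partial_\la\psi)-T_N(\psi)T_N(\partial_\la\psi/\psi)$ is a sum of two products of Hankel matrices with bounded Hilbert--Schmidt norms. Hence $\partial_\la\log D_N(\psi)=N\partial_\la g+O(1)$.

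On polynomials $y$ of degree less than $N$, consider the linear map
\[
y\mapsto\big(((\psi y)_k)_{\kappa\le k<n+\kappa},\ (y(z_i))_{1\le i\le m}\big).
\]
Compute its determinant first in the basis $1,\ldots,t^{m-1},\Pi,\ldots,t^{n-1}\Pi$, and then in the basis $y_j\equiv T_N(\psi)^{-1}t^j$. This gives
\begin{equation}\label{eq:widom}
F_n\equiv D_n(a-\la)\prod_{i<k}(z_i-z_k)=\pm D_N(\psi)\det\big(y_j(z_i)\big),
\end{equation}
where $j$ runs over the $m$ indices with $0\le j<\kappa$ or $n+\kappa\le j<N$.

By definition $\psi y_j=t^j+u+t^Nv$, where $u=P_{<0}(\psi y_j)$ and $v=P_{\ge0}(t^{-N}\psi y_j)$. By \eqref{eq:szego}, $y_j=O(\sqrt n)$ for $|t|\le1$ and $t^{-N}y_j=O(\sqrt n)$ for $|t|\ge1$. Within the small disks, push the contour of the Cauchy integral for $u$ inward, and that for $v$ outward. Both functions then extend to smaller concentric disks with the bound $O(\sqrt n)$. Consequently
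\[
y_j(z_i)=A_{ij}+z_i^nB_{ij},
\]
where $A_{ij}$ and $B_{ij}$ are analytic in $\zeta$ and $O(\sqrt n)$. For an added point this holds with $B_{ij}=0$ if $|z_i|<1$, and with $A_{ij}=0$ if $|z_i|>1$.

Expanding \eqref{eq:widom} by rows, we write $F_n$ as a finite sum of exponentials with analytic coefficients $O(n^C)$. The phases are $g+\sum_{i\in S}\log z_i$, where $S$ contains all the added outer points and none of the added inner ones. At $\zeta=0$ each phase has real part $G_\rho(\la_*)=G(\la_*)$. The upper bound in \eqref{eq:est}, and Proposition~\ref{pr:gap} at the points outside $\Gamma$, give hypotheses (a) and (b) of Lemma~\ref{lm:exp} with $H(\zeta)=G(\la_*+\zeta^q)$.

Choose $A$ so that $nG$ has oscillation at most $1$ on disks of radius $2n^{-A}$. By Lemma~\ref{lm:exp}, near $\la_*$ we have $\log|D_n(a-\la)|\ge nG(\la)-\ell^C$ outside a set of area $O(n^{-2A-1})$. So Corollary~\ref{co:spread} applies to every disk of radius $n^{-A}$ near $\la_*$.
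\end{proof}

\section{Extreme eigenvalues}\label{sc:extreme}

\begin{proposition}\label{pr:extreme}
Let $a$ be singular, and let $1$ be the only optimal radius for $\la=0$. Then the lower bound in \eqref{eq:est} holds in a neighborhood of $0$.
\end{proposition}

\begin{proof}
By (iii), there is $\delta>0$ such that $|a(\e^s)|\asymp|s|^\gamma$ for $|\re s|\le\delta$ and $|\im s|\le\pi$. We only consider such $s$. By continuity, for small $\la$ all optimal radii satisfy $|\log\rho|<\delta/2$.

\emph{Rescaling.} Put $\la=R^\gamma\mu$, $s=R\sigma$, and $a^R(\sigma)=R^{-\gamma}a(\e^{R\sigma})$. Let $\Sigma$ be the set of those $\sigma$ for which $\e^{\re\sigma}$ is admissible. It is the imaginary axis or a closed half-plane. As $R\to0$, the functions $a^R$ converge locally uniformly in an open cone about $\Sigma\setminus\{0\}$. On each component the limit $a^0$ is a nonzero multiple of $\sigma^\gamma$.

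Fix $\mu_*\in\bT$. The solutions $\sigma_j^*\in\Sigma$ of $a^0(\sigma)=\mu_*$ are finite in number, simple, and nonzero. For small $R$, and $\mu$ in a small disk $\Delta$ about $\mu_*$, they give analytic solutions $\sigma_j(\mu)$ of $a^R(\sigma)=\mu$. These converge to $\sigma_j^*(\mu/\mu_*)^{1/\gamma}$ as $R\to0$. Since $|a^R(\sigma)|\asymp|\sigma|^\gamma$, compactness yields
\begin{equation}\label{eq:low}
|a^R(\sigma)-\mu|\ge c\min\big(1,\min_j|\sigma-\sigma_j(\mu)|\big)\qquad\text{if }\dist(\sigma,\Sigma)\le c.
\end{equation}
Finitely many disks $\frac12\Delta$ cover $\bT$, so all constants are uniform.

The function $(a(t)-\la)/\prod_j(t-\e^{R\sigma_j})$ has no zeros on the admissible circles with $|\log\rho|\le\delta$. For these radii, therefore,
\[
G_\rho(\la)=h(\la)+k\log\rho+\sum_j\max(R\re\sigma_j,\log\rho),
\]
where $h$ is harmonic and the integer $k$ is independent of $\rho$ and $\mu$. Thus $G-h$ is $CR$-Lipschitz as a function of $\mu$.

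\emph{The region $|\la_0|\ge2R_n^\gamma$.} Take $R=|\la_0|^{1/\gamma}$, so that $w/R\le\ell^{-2/\nu}$. If $\Delta$ and $R$ are small, the derivatives $\sigma_j'$ are close to the distinct nonzero numbers $\sigma_j^*/(\gamma\mu_*)$. So each of the functions $\re\sigma_j$ and $\re(\sigma_j-\sigma_k)$, $j\ne k$, has a derivative bounded away from zero in some fixed direction. Comparing areas, we see that for a large constant $C_1$ the disk $B=B(\la_0,C_1R^\gamma w/R)$ contains a point $\la$ at which all these functions have modulus at least $4w/R$.

If $1$ is optimal for this $\la$, take $\rho=1$. Otherwise note that, for $|\log\rho|<\delta$, the integer slope of $G_\rho(\la)$ jumps only by one at a time. It therefore vanishes between two consecutive numbers $R\re\sigma_j$, both on the admissible side of $0$. Take their midpoint as $\log\rho$; the annulus $|\log|t/\rho||\le w$ then meets no cut. In both cases \eqref{eq:low} gives $|a-\la|\ge cR^\gamma w/R\ge n^{-C}$ in this annulus, and Proposition~\ref{pr:gap} applies. The oscillation of $n(G-h)$ in $2B$ is $O(nw)=O(\ell^3)$. Corollary~\ref{co:spread} gives the lower bound at $\la_0$.

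\emph{The central disk.} Let $B=B(0,4R_n^\gamma)$. By the previous step it contains a point to which Proposition~\ref{pr:gap} applies. For $\la\in2B$, the solutions of $a(\e^s)=\la$ satisfy $|s|\le CR_n$. So some optimal radius has $|\log\rho|\le CR_n$, and $G=G_1+O(R_n)$ because the slopes are bounded. In the integral defining $G_1$, the part at distance at least $CR_n$ from $t=1$ is harmonic in $2B$. The rest is $O(R_n\ell)$ by Lemma~\ref{lm:G}(a). Since $nR_n\le\ell^C$, Corollary~\ref{co:spread} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}]
The upper bound was obtained after Lemma~\ref{lm:comp}. The lower bound follows from Propositions~\ref{pr:inner} and~\ref{pr:extreme} by compactness. Then \eqref{eq:detres} gives \eqref{eq:res}.
\end{proof}

\section{Algorithm}\label{sc:alg}

The algorithm has four phases: precomputing, evaluation, exclusion, and cutting. The evaluation is a form of cyclic reduction \cite{BGN}, and the search by subdivision with the argument principle is classical \cite{DL}. Our task is to bound the working precision and the number of evaluations. Put $u(\la)\equiv\log|D_n(a-\la)|$.

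\bigskip
\noindent\textbf{Precomputing.}
Fix a square $Q_0$ with rational vertices and sides parallel to the axes, containing $B(0,\|a\|_\infty+1)$. We use the previous sections on a sufficiently large fixed neighborhood of $Q_0$. Fix an integer $A$ such that $nG$ has oscillation at most $1$ on disks of radius $8n^{-A}$. Call $B(z,r)$ \emph{light} if
\[
r\le n^{-A}\qquad\text{or}\qquad\dist(z,\Gamma)>8r.
\]
By quantifier elimination, the second condition is a fixed Boolean combination of polynomial inequalities over $\bQ$. So lightness can be tested in polynomial time.

A disk of radius at least $n^{-A}$ contains a point with $\delta_n\ge n^{-A-1}$. Theorem~\ref{th:est} and Corollary~\ref{co:spread} now show that
\begin{equation}\label{eq:light}
\text{if $B$ is light, then $4B$ contains at most $L$ eigenvalues,}
\end{equation}
where $L=\lceil\log_2n\rceil^{C}$ for a fixed integer $C\ge2$. Only $\cA$, the lightness test, and finitely many constants are stored.

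\bigskip
\noindent\textbf{Evaluation.}

\begin{lemma}\label{lm:eval}
Let $\la\in\bQ(\ii)$ have bit length at most $q$. In time polynomial in $q+\ell$ one can compute a number which differs from $u(\la)$ by at most $2^{-q}$ whenever $\delta_n(\la)\ge2^{-q}$.
\end{lemma}

\begin{proof}
Form a list of $O(1)$ rational radii in $I$. It contains $1$ and, for each zero of $\cA(\cdot,\la)$ with modulus in $I$, a radius whose logarithm is within $1/n$ of the logarithm of that modulus. Changing $\log\rho$ by $1/n$ is a similarity with condition number at most $\e$. So if $\delta_n(\la)\ge2^{-q}$, then by \eqref{eq:res} one radius in the list satisfies
\begin{equation}\label{eq:goodrho}
\log\|T_n(a_\rho-\la)^{-1}\|\le q\ell^C.
\end{equation}

Take $P=2q\lceil\log_2n\rceil^{C'}$ with $C'$ large, and put $\eps=2^{-P/2}$. For each radius in the list take $b$ from Lemma~\ref{lm:rat}, and define on $(\bC^n)^{m+1}$ the matrix
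\[
\cB(v_0,\ldots,v_m)=\Big((c_0-\la)v_0+\sum_ic_iv_i,\ \big((1-y_iZ_i)v_i-v_0\big)_{i=1}^m\Big).
\]
The matrices $1-y_iZ_i$ have determinant $1$ and inverses of norm at most $n$. By \eqref{eq:Tb}, the Schur complement of these blocks in $\cB$ is $T_n(b-\la)$. Adding $T_n(a_\rho-b)$ to the first block gives a matrix $\cB_0$ with
\[
\|\cB-\cB_0\|\le2^{-P},\qquad\log|\det\cB_0|=u(\la),\qquad\|\cB_0^{-1}\|\le(nP)^C\big(1+\|T_n(a_\rho-\la)^{-1}\|\big).
\]
Put $\Psi(X)=\frac12\log\det(X^*X+\eps^2)$. Comparing singular values, we get
\[
|\Psi(\cB)-\Psi(\cB_0)|\le n(m+1)\eps,\qquad0\le\Psi(\cB_0)-u(\la)\le n(m+1)\eps^2\|\cB_0^{-1}\|^2.
\]
By \eqref{eq:goodrho}, the minimum of $\Psi(\cB)$ over the list is within $2^{-q-1}$ of $u(\la)$.

It remains to compute $\Psi(\cB)$. Group the variables by their position $1,\ldots,n$. Then $\cB$ is block tridiagonal Toeplitz with blocks of order $m+1$. Joining consecutive positions in pairs $\xi_0,\ldots,\xi_N$, we can write
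\[
\|\cB v\|^2+\eps^2\|v\|^2=E_{\mathrm{left}}(\xi_0)+\sum_{k=1}^NE(\xi_{k-1},\xi_k)+E_{\mathrm{right}}(\xi_N,\xi'),
\]
where $\xi'$ is the unpaired position, if any. These Hermitian forms have order $O(P^2)$ and spectra in $[\eps^2/2,P^C]$.

For two such forms, let $E'*E''$ be the minimum of $E'(\xi,\eta)+E''(\eta,\zeta)$ over $\eta$. This Schur complement obeys the same spectral bounds, and its pivot is at least $\eps^2$. Carry with each form the sum of the logarithms of the determinants of the pivots used to produce it. The resulting operation is associative, since it describes block elimination. Repeated squaring thus eliminates $\xi_1,\ldots,\xi_{N-1}$ in $O(\ell)$ steps and leaves a determinant of order $O(P^2)$. Each step amplifies errors by at most $(P/\eps)^C$. Hence $O(\ell P)$ bits of working precision suffice.
\end{proof}

The gradient of $u$ is at most $n/\delta_n$. So the quadrature nodes below can be rounded to rational points of polynomial bit length.

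\bigskip
\noindent\textbf{Exclusion.}

\begin{lemma}\label{lm:test}
There is a test for light rational disks $B$, with running time polynomial in $\ell$ and the bit length of $B$, which rejects if $B$ contains an eigenvalue and accepts if $3B$ contains none.
\end{lemma}

\begin{proof}
Let $B=B(z,r)$, $K=9L$, and $r_i=r(1+i/K)$. Call $i\in\{0,\ldots,K-1\}$ \emph{clean} if no eigenvalue $\la$ has $r_{i-1}\le|\la-z|\le r_{i+2}$. By \eqref{eq:light}, at least $5L$ indices are clean.

For a clean $i$, Jensen's formula shows that the means of $u$ over the circles of radii $r_{i+1}$ and $r_i$ differ by $N_i\log(r_{i+1}/r_i)$, where $N_i$ is the number of eigenvalues in $B(z,r_i)$. The trapezoidal rule with $k$ nodes computes these means with error $O(n\e^{-ck/K})$ for $k\ge K$. So $O(K\ell)$ calls of Lemma~\ref{lm:eval} determine $N_i$.

Carry out this computation for every $i$, clean or not, and accept if more than half of the results are zero. If $B$ contains an eigenvalue, all clean indices give a positive result. If $3B$ contains none, all results are zero.
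\end{proof}

\bigskip
\noindent\textbf{Cutting.}
Attach the disk $B(z,r)$ to a segment with midpoint $z$ and length $r$. To \emph{certify} a segment, bisect it recursively, and stop at a piece when its disk is light and is accepted by Lemma~\ref{lm:test}. Abandon the attempt if more than $L^3$ pieces are examined. A successful attempt divides the segment into at most $L^3$ pieces whose disks contain no eigenvalue.

\begin{lemma}\label{lm:cut}
Let $Q\subset Q_0$ be a rational rectangle with sides parallel to the axes. There is an explicit list of $O(L^2)$ segments, each cutting the longer sides of $Q$ perpendicularly in their middle thirds, of which at least one can be certified.
\end{lemma}

\begin{proof}
Let $Q$ have width $R$ and height $R'\le R$, and let $Q^+$ be the concentric square of side $20R$. By Crofton's formula, $\Gamma\cap Q^+$ has length $O(R)$. Consider its points at which $\Gamma$ is not a smooth arc with slope less than $1/\eps$ in modulus. Their projection on the real axis has measure $O(\eps R)$ and a bounded number of components.

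Fix $\eps$ small, and take a sufficiently large fixed number of equally spaced abscissas in the middle fifth of $Q$. One of them, $x$, is at distance at least $4cR$ from that projection. In the strip $|\re z-x|\le2cR$, the set $\Gamma\cap Q^+$ consists of $O(1)$ graphs with bounded Lipschitz constants.

Consider a vertical segment across $Q$ with abscissa within $cR$ of $x$. At each level of its bisection, only $O(1)$ pieces have disks which are not light. After $O(\ell)$ levels all disks are light. So there are $O(\ell)$ maximal light pieces, each of length at least $r_0=\min(R',n^{-A}/2)$. By \eqref{eq:light}, their quadrupled disks contain $O(L\ell)$ eigenvalues in all. These disks cover the $r_0$-neighborhood of the segment, and they contain the tripled disks of all smaller light pieces. An eigenvalue can cause the rejection of only $O(1)$ pieces per level. Hence $O(L\ell)$ pieces are examined at each level.

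Applying the count of eigenvalues to the segment at $x$, we see that one of the abscissas $x+ir_0/L^3$, $0\le i<L^2$, gives a segment at distance at least $r_0/(3L^3)$ from the spectrum. Its bisection ends after $O(\ell)$ levels and examines $O(L\ell^2)<L^3$ pieces. The required list consists of these shifts of all the initial abscissas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
In the triangular case all eigenvalues equal $a_0$. For bounded $n$ we have finitely many fixed matrices. In both cases the entries can be computed in polynomial time by the quadrature of Lemma~\ref{lm:rat}, and so can the zeros of a fixed polynomial. We may therefore assume that $T_n(a)$ is not triangular and that $n$ is large.

Build an infinite binary tree with root $Q_0$, cutting each rectangle along the first certified segment in the list of Lemma~\ref{lm:cut}. The tree depends only on $a$ and $n$. The aspect ratios stay at most $3$, and each cut multiplies the area by a factor in $[\frac13,\frac23]$. At depth $k$ the coordinates have $O(k\ell)$ bits. No eigenvalue l{ies} on a cut, so each one determines an infinite path. Number the eigenvalues in the lexicographic order of their paths, repeating the multiple ones. Every rectangle then corresponds to an interval of indices.

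The sides of $Q_0$ can be divided into $O(1)$ pieces whose disks are free of eigenvalues. Every other side lies in a certified segment. So the boundary of any rectangle in the tree consists of $O(L^3)$ segments, each lying in the closure of $\frac12B$ for a known disk $B=B(z,r)$ without eigenvalues.

Along such a segment, the increment of $\arg D_n(a-\la)$ is the increment of the harmonic conjugate of $u$. It is given by the Schwarz integral of $u-u(z)$ over the boundary of $\frac34B$. The Fourier coefficients of this function are $O(n(3/4)^{|k|})$, and those of the kernel are $O((2/3)^{|k|})$. Hence $O(\ell)$ evaluations give the increment with error at most $1/n$. Summing and rounding, we obtain the exact number of eigenvalues in the rectangle.

For (a), descend into the child whose interval contains $j$. After $O(p)$ steps the diameter is below $2^{-p}$, and we return the center. For (b), descend into all rectangles meeting $B$ and stop when the diameter is smaller than the radius of $B$. The final rectangles lie in $2B$, and comparison of areas shows that there are $O(1)$ of them. We return their intervals. In both cases $O(p)$ rectangles are visited, each at a cost polynomial in $p+\ell$.
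\end{proof}

\section{Future work}\label{sc:end}

We have not implemented the algorithm, and its constants come from compactness arguments. It is natural to ask whether the exponent in Theorem~\ref{th:alg} can be made independent of $a$, and whether the cost can also be polynomial in the bandwidth.

Our proof does not cover irrational exponents, several singular points, preconditioned pencils, or block Toeplitz matrices. With several singular points the leading terms in \eqref{eq:coef} can cancel for special values of $n$, so Proposition~\ref{pr:gap} would need a new argument.

\end{document}
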